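# On an Exact Regularization of Randomly Perturbed Two-Level Programming Problems with Nonunique Lower Level Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-level problems with a convex follower and a leader's variable $y\in R^m$. The data are Lipschitz on compact convex sets, and the follower's objective is semiconcave in $y$. The follower's constraints admit an error bound and are jointly convex after adding a multiple of $\|y\|^2$. The follower's cost is perturbed by random prices depending affinely on $y$.

This perturbation does not make the follower's solution unique, but a subsequent change of the leader's variables does. With probability one, the whole feasible set is parametrized Hölder continuously by the unique solutions of a convex program with $m$ parameters. No growth condition, second order condition or semialgebraicity is assumed.

If the follower's feasible set is fixed, the largest distance from a pair with optimality gap $\beta$ to the two-level feasible set is $O(\beta^{1/(m+2)})$ in expectation. The graph of the Dempe–Schmidt regularization then converges to the whole feasible set at the rate $\alpha^{1/(m+1)}$. Both exponents are optimal. For constraints depending on $y$, both estimates hold with exponent $1/(2m+4)$. The constants are polynomial in the dimensions, the Lipschitz bound and the inverse noise level. For fixed $m$, this gives a polynomial approximation scheme for the perturbed problem.

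**Keywords:** two-level programming, nonunique solutions, regularization, error bounds, monotone mappings, smoothed analysis

## 1. Introduction

A leader who sets tolls, prices or bonuses usually wants to push them to the point where the follower becomes indifferent between several decisions. In such applications nonunique lower level solutions tend to occur at the very points of interest. Let the follower's problem be

$$\Psi(y):=\operatorname*{Argmin}_{x\in X}\{f(x,y)+(p+Py)^\top x\mid g(x,y)\le 0\},\tag{1.1}$$

where $X\subset R^n$ and $g=(g_1,\dots,g_r)$. The vector $p$ and the matrix $P$ will be a small random perturbation of the data. The leader solves

$$\min\{F(x,y)\mid (x,y)\in\mathcal G\},\qquad \mathcal G:=\{(x,y)\mid y\in Y,\ x\in\Psi(y)\},\tag{1.2}$$

with $Y\subset R^m$.

Dempe and Schmidt [7] add $\alpha F$ to the follower's objective. If $F$ is strongly convex in $x$, the response becomes unique, and a descent method can be run while $\alpha\searrow0$. Three difficulties remain in their paper. The convergence theorem assumes a second order condition which makes the lower level solution unique at the limit. No rate in $\alpha$ is given. Finally, the graph of the regularized response may stay far from most of $\mathcal G$, so that upper level constraints involving $x$ can become inconsistent [7, Example 2].

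Assumptions of this kind persist in recent work. Solla and Royset [19] obtain Clarke stationarity for a double regularization under a second order condition at the cluster point. Yang, Jiang and Yue [22] admit nonunique solutions, but need definable data and a locally Lipschitz reduced objective. Jiang, He, Hong and Zhang [14] show that perturbations restore the usual regularity conditions at almost every $y$, but in general not at every $y$. For merely convex followers, oracle hardness is shown in [6]. Linear problems and pricing problems are NP-hard already for $m=1$ [21].

We ask whether nonuniqueness can be removed *without changing the feasible set*, and how far an almost optimal response can be from an exactly feasible pair. Under the assumptions of Section 2.1, we answer both questions for almost all $(p,P)$. The set $\mathcal G$, including its parts over points of nonuniqueness, is the image of a ball in $R^m$ under a Hölder continuous map. Each value of this map is the unique solution of a convex program. Moreover, $\mathcal G$ satisfies a global error bound whose exponent depends only on $m$, however flat $f$ may be.

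The closest generic results known to us rest on Sard-type theorems. Examples are generic metric regularity for semialgebraic mappings [13], and generic partial calmness for smooth problems with $m=1$ [15]. Such results can give better exponents, but they need tame or highly smooth data and do not bound the constants. Our estimates hold simultaneously for all $y$ and have explicit polynomial constants.

Several ideas are borrowed. The change of variables is of Minty's type [16] (cf. also [8]), and it is expressed by a gap function as in [17]. The perturbation model comes from smoothed analysis [20]. The use of bounded densities, and the conditioning on all but one row, follow Beier and Vöcking [3]. The geometric estimate in Section 3.2 descends from the theorem of Ewald, Larman and Rogers on segments in the boundary of a convex body [9], and from its applications to differences of convex functions [10, 18]. Here it is proved for the enlargements of monotone mappings introduced in [4].

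Section 2 constructs the auxiliary convex program, and Section 3 proves that its solution is unique and stable. Section 4 contains the rate in $\alpha$, the optimality of the exponents and an algorithm. Section 5 treats upper level constraints depending on $x$. Some proofs are placed in the Appendix.

## 2. Regularization in the leader's variables

### 2.1. Preliminaries

Norms are Euclidean and $n,m\ge1$. We write $Z:=X\times Y$, $\xi=(x,y)$, $\xi'=(x',y')$, and so on. Put $g^+:=\max\{0,g_1,\dots,g_r\}$. Constraints not depending on $y$ may be included in $X$, so $r=0$ means that the follower's feasible set is fixed. The following assumptions are used.

**(A1)** $X$ and $Y$ are nonempty compact convex subsets of the unit balls. The functions $F,f,g_1,\dots,g_r$ are $L$-Lipschitz on $Z$.

**(A2)** $f(\cdot,y)$ is convex and $f(x,\cdot)-\frac L2\|\cdot\|^2$ is concave. Each function $g_j(x,y)+\frac L2\|y\|^2$ is convex on $Z$.

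**(A3)** The sets $M(y):=\{x\in X\mid g(x,y)\le0\}$, $y\in Y$, are nonempty, and $\operatorname{dist}(x,M(y))\le Lg^+(x,y)$ on $Z$.

**(A4)** The entries of $p$ and $P$ are independent, take values in $[-1,1]$, and have densities bounded by $1/\sigma$, where $0<\sigma\le1$.

Enlarging $L$ if necessary, we assume $L\ge n+m$. Then $\|P\|\le L$ and $\|p+Py\|\le L$ on $Y$.

*Remark 2.1.* For large $L$, every $C^2$ objective which is convex in $x$ satisfies (A2). So do jointly convex constraints, constraints $g_j(x)\le b_j(y)$ with $g_j$ convex and $b_j\in C^2$, and all $C^2$ constraints with positive definite $\nabla^2_{xx}g_j$. Assumption (A3) follows from Slater's condition on $Y$. For linear equations and inequalities with polyhedral $X$ and nonempty $M(y)$, it follows from Hoffman's bound [12]. In (A4), the entries may be uniform on $[-\sigma/2,\sigma/2]$. A linear lower level problem stays linear under the perturbation.

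Let $\tilde f(x,y):=f(x,y)+(p+Py)^\top x$, and let $\varphi(y)$ be the optimal value of (1.1). If $F$ is convex in $x$, the regularization of [7] is

$$\Psi^\alpha(y):=\operatorname*{Argmin}_{x\in M(y)}\{\tilde f(x,y)+\alpha F(x,y)\},\qquad \mathcal G_\alpha:=\{(x,y)\mid y\in Y,\ x\in\Psi^\alpha(y)\}.$$

For $0\le\alpha\le1$, the function $\tilde f+\alpha F$ is $3L$-Lipschitz in $x$. Hence, by (A3), $\Psi^\alpha(y)$ is also the set of minimizers of $\tilde f+\alpha F+4L^2g^+$ over $X$. In particular, the residual

$$\rho(x,y):=\tilde f(x,y)+4L^2g^+(x,y)-\varphi(y)$$

is nonnegative on $Z$ and vanishes exactly on $\mathcal G$. For $x\in M(y)$ it is the follower's optimality gap.

### 2.2. The auxiliary problem and its solvability

Define

$$\ell(x,y):=\tilde f(x,y)-L\|y\|^2,\qquad c(x,y):=4L^2\Big(g^+(x,y)+\tfrac L2\|y\|^2\Big),$$

with $c:=0$ if $r=0$. Then $\ell$ is convex in $x$ and strongly concave in $y$, while $c$ is jointly convex. For $w\in R^m$ put

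$$\Gamma_w(\xi,\xi'):=\ell(x',y)-\ell(x,y')+c(\xi')-c(\xi)-w^\top(y'-y).\tag{2.1}$$

This function is convex in $\xi'$ and satisfies $\Gamma_w(\xi,\xi')=-\Gamma_w(\xi',\xi)$. So it is concave in $\xi$. The auxiliary problem is

$$\Sigma(w):=\operatorname*{Argmin}_{\xi\in Z}\gamma_w(\xi),\qquad\text{where}\quad \gamma_w(\xi):=-\min_{\xi'\in Z}\Gamma_w(\xi,\xi').\tag{2.2}$$

The new variable of the leader is $w$. It ranges over $W:=\{w\in R^m\mid\|w\|\le10L^3\}$.

**Theorem 2.2.** *Let* (A1)–(A3) *hold, and let the entries of $p,P$ be arbitrary numbers in $[-1,1]$.*

1. *The function $\gamma_w$ is continuous and convex with minimal value zero. For $\xi^*\in\Sigma(w)$ and $\xi\in Z$,*
$$\tfrac L2\|y-y^*\|^2\le-\Gamma_w(\xi,\xi^*)\le\gamma_w(\xi).\tag{2.3}$$
2. *$\rho(\xi)=\min_{w\in W}\gamma_w(\xi)$ on $Z$. Hence $\mathcal G=\bigcup_{w\in W}\Sigma(w)$.*
3. *If $\xi\in\Sigma(w')$, then $\gamma_w(\xi)\le\|w-w'\|^2/(2L)$.*
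4. *Let $F$ be convex in $x$ and $0\le\alpha\le1$. Then $\xi\in\mathcal G_\alpha$ if and only if, for some $w\in W$,*
$$\Gamma_w(\xi,\xi')+\alpha\big(F(x',y)-F(x,y)\big)\ge0\quad\text{for all }\xi'\in Z.\tag{2.4}$$
*For every $w$ there is a point $\xi\in Z$ satisfying* (2.4).

If $r=0$, then $\Sigma(w)$ is the set of saddle points of $\ell_w(x,y):=\ell(x,y)+w^\top y$, and $\Gamma_w(\xi,\xi')=\ell_w(x',y)-\ell_w(x,y')$. For $\xi^*\in\Sigma(w)$ we have $\ell_w(x^*,y)\le\ell_w(x',y^*)$ for all $x'$ and $y$. Therefore

$$\gamma_w(x,y^*)\le\max_{y'\in Y}\big\{-\Gamma_w(\xi,(x^*,y'))\big\}\le\gamma_w(\xi)\qquad(r=0).\tag{2.5}$$

*Example.* Let $X=Y=[-1,1]$, $f=0$, $r=0$ and $|p|<|P|$. The response jumps at $y^0=-p/P$, where $\Psi(y^0)=X$. This situation persists under small changes of $(p,P)$. But for $|w-2Ly^0|\le|P|$, problem (2.2) has the unique solution $((2Ly^0-w)/P,\,y^0)$. Thus $w$ moves continuously through the jump.

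## 3. Uniqueness and stability

### 3.1. The main results

Put

$$d:=\begin{cases}m+2,&r=0,\\ 2m+4,&r>0,\end{cases}\qquad\qquad\kappa:=10^6L^7/\sigma .$$

The worst error in the solution of any of the auxiliary problems is

$$R(\beta):=\max\{\|\xi-\xi^*\|\mid w\in W,\ \xi\in Z,\ \gamma_w(\xi)\le\beta,\ \xi^*\in\Sigma(w)\}.$$

By compactness, $R(\beta)$ is an upper semicontinuous function of $(p,P)$.

**Theorem 3.1.** *Under* (A1)–(A4), *for all $\beta,\varepsilon>0$,*

$$\operatorname{Prob}\{R(\beta)\ge\varepsilon\}\le\big(\kappa\beta^{1/d}/\varepsilon\big)^{m+2}.$$

Before proving this estimate, we derive the exact regularization from it.

**Theorem 3.2.** *Let* (A1)–(A4) *hold. Then, for every $\beta>0$,*

$$\mathrm E\,\max\{\operatorname{dist}(\xi,\mathcal G)\mid\xi\in Z,\ \rho(\xi)\le\beta\}\le\mathrm E\,R(\beta)\le2\kappa\beta^{1/d}.\tag{3.1}$$

*Moreover, the following statements hold with probability one.*

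1. *For every $w\in W$, the set $\Sigma(w)$ consists of one point $\xi(w)$, and $\xi(W)=\mathcal G$.*
2. *For each $s\in(0,1/d)$ there is $C<\infty$ such that, for all $\xi\in Z$ and $w,w'\in W$,*
$$\|\xi-\xi(w)\|\le C\gamma_w(\xi)^s,\qquad\operatorname{dist}(\xi,\mathcal G)\le C\rho(\xi)^s,\qquad\|\xi(w)-\xi(w')\|\le C\|w-w'\|^{2s}.$$
3. *A point $\bar\xi\in\mathcal G$ is a global (local) solution of* (1.2) *if and only if every $w\in W$ with $\xi(w)=\bar\xi$ is a global (local) minimizer of the continuous function $F(\xi(\cdot))$ on $W$.*
4. *If $r=0$ and $\nabla_yf$ exists and is continuous, then $\mathcal G\cap(X\times\operatorname{int}Y)$ is homeomorphic to an open subset of $R^m$. A homeomorphism is given by $w=2Ly-\nabla_y\tilde f(x,y)$.*

**Proof:** The first inequality in (3.1) follows from Theorem 2.2, part 2. The second is obtained by integrating the tail bound.

For $s<1/d$, the probabilities of the events $R(2^{-j})\ge2^{-js}$ are summable. Since $R$ is bounded and nondecreasing, the Borel–Cantelli lemma gives, almost surely,

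$$R(\beta)\le C\beta^s\quad\text{for all }\beta\ge0.\tag{3.2}$$

Countably many values of $s$ suffice. Together with Theorem 2.2, this proves parts 1 and 2.

In part 3, the global statement and the necessity of the local condition are immediate. Suppose that $\xi(w^j)\to\bar\xi$ and $F(\xi(w^j))<F(\bar\xi)$. Then an accumulation point of $\{w^j\}$ is mapped to $\bar\xi$ and is not a local minimizer. This proves sufficiency.

In part 4, $y(w)$ maximizes $\ell_w(x(w),\cdot)$. For $y(w)\in\operatorname{int}Y$ this gives the stated formula for $w$, which is a continuous inverse of $\xi(\cdot)$. The formula also gives $\|w\|\le4L$. Hence the set of these $w$, being relatively open in $W$, is open in $R^m$. □

### 3.2. An estimate for monotone mappings

Let $N:=m+1$. In this subsection $H$ is a monotone point-to-set mapping on $R^N$ such that

$$\emptyset\ne H(z)\subseteq[-D,D]^N\quad\text{for all }z\in R^N .$$

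For $b\ge0$, its enlargement [4] is

$$H^b(z):=\{h\mid\langle z-z',h-h'\rangle\ge-b\ \text{ for all }z'\in R^N,\ h'\in H(z')\}.$$

The mapping $H^b$ has a closed graph and convex values, and $H(z)\subseteq H^b(z)$. Taking $z'=z+\tau e$ with $\tau\to\infty$ shows that $H^b(z)$ lies in every closed halfspace containing the range of $H$. In particular, it lies in $[-D,D]^N$. Consequently,

$$H^b(z)\subseteq H^{b'}(\bar z)\quad\text{with}\quad b'=b+2D\sqrt N\,\|z-\bar z\|.\tag{3.3}$$

We also use the transportation formula (cf. [5]). If $h\in H^b(z)$, $h'\in H^{b'}(z')$ and $\theta\in[0,1]$, then

$$\theta h+(1-\theta)h'\in H^{\bar b}(\theta z+(1-\theta)z'),\qquad\bar b:=\theta b+(1-\theta)b'+\theta(1-\theta)\langle z-z',h-h'\rangle\ge0.\tag{3.4}$$

To verify it, average the two defining inequalities. Testing the result at $\theta z+(1-\theta)z'$ itself gives $\bar b\ge0$. The case $\theta=1/2$, $b=b'$ yields

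$$\langle z-z',h-h'\rangle\ge-4b.\tag{3.5}$$

Define

$$C_b(z):=H^b(z)-H^b(z),\qquad\delta_b(z):=\max\{|\det(v^1,\dots,v^N)|\mid v^1,\dots,v^N\in C_b(z)\}.$$

The set $C_b(z)$ is compact, convex and symmetric, and $\delta_b$ is upper semicontinuous. By Cramer's rule, $\operatorname{vol}C_b(z)\le2^N\delta_b(z)$.

The first of the next two lemmas says that $C_b(z)$ is small on average. The second says that it cannot shrink quickly when $z$ moves. Both are proved in the Appendix.

**Lemma 3.3.** *For $b>0$, we have $\int_{R^N}\delta_b(z)^2\,dz\le(144N^2Db)^N$.*

**Lemma 3.4.** *Let $b>0$. If $|\langle e,v\rangle|\le b$ for all $v\in C_b(z)$, then $\frac12C_b(z)\subseteq C_{2b}(z+e/8)$.*

For $(a_0,a)\in R\times R^m$, consider the hyperplane with points $z(y):=(a_0+a^\top y,\,y)$, $y\in R^m$. Its normal is $(1,-a)$. We call $(a_0,a)$ *$(b,\varepsilon)$-critical* if

$$\varepsilon(1,-a)\in C_b(z(y))\quad\text{for some }y\in R^m .$$

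**Theorem 3.5.** *For $b,\varepsilon>0$, the set of $(b,\varepsilon)$-critical points has Lebesgue measure at most $(10^4N^3D)^N\,b/\varepsilon^{m+2}$.*

**Proof:** The critical set is $\sigma$-compact, hence measurable. Suppose first that the range of $H$ lies in an affine hyperplane. Then so do all sets $H^b(z)$. The critical vectors $(1,-a)$ belong to a proper subspace, and the measure is zero.

Otherwise, the range contains $N+1$ affinely independent points $h^j$. Let $h\in H(z)$. By (3.3) and (3.4), the points $h+\tau(h^j-h)$ belong to $H^b(z)$ for small $\tau>0$. Hence every $C_b(z)$ has interior points.

Let $I(a,z):=1$ if $\frac\varepsilon2(1,-a)\in C_{2b}(z)$, and $I(a,z):=0$ otherwise. We estimate

$$J(a_0,a):=\int_{R^m}I(a,z(y))\,\delta_{2b}(z(y))\,dy$$

from below at critical points and from above on average.

*Lower estimate.* Let $v^0:=\varepsilon(1,-a)\in C:=C_b(z(y^0))$. For $v=(v_0,\bar v)\in R\times R^m$ put $Av:=\bar v+v_0a$. Then

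$$Av^0=0,\qquad\langle z(y)-z(y^0),v\rangle=(y-y^0)^\top Av .$$

Choose $v^1,\dots,v^m\in C$ maximizing $\delta:=|\det(Av^1,\dots,Av^m)|$. We have $\delta>0$. By Cramer's rule, each $Av$ with $v\in C$ is a combination of the $Av^j$ with coefficients in $[-1,1]$.

Consider the set

$$V:=\Big\{y\ \Big|\ \sum_{j=1}^m|(y-y^0)^\top Av^j|\le b/8\Big\},\qquad\operatorname{vol}V=\frac{(b/4)^m}{m!\,\delta}.$$

For $y\in V$, Lemma 3.4 applies with $e=8(z(y)-z(y^0))$ and gives $\frac12C\subseteq C_{2b}(z(y))$. Thus $I(a,z(y))=1$. The map $v\mapsto(v_0,Av)$ has determinant one, so $|\det(v^0,\dots,v^m)|=\varepsilon\delta$. Hence $\delta_{2b}(z(y))\ge2^{-N}\varepsilon\delta$ on $V$. The number $\delta$ cancels, and

$$J(a_0,a)\ge\frac{\varepsilon b^m}{2\cdot8^m\,m!}.\tag{3.6}$$

*Upper estimate.* Fix $z$. The set $C_{2b}(z)$ contains the convex hull of the origin and the points $\frac\varepsilon2(1,-a)$ with $I(a,z)=1$. Comparing volumes gives

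$$\frac{(\varepsilon/2)^N}{N}\int I(a,z)\,da\le2^N\delta_{2b}(z).$$

For fixed $a$, the substitution $(a_0,y)\mapsto z(y)$ preserves volume. By Lemma 3.3,

$$\int J(a_0,a)\,da_0\,da\le N(4/\varepsilon)^N\int\delta_{2b}(z)^2\,dz\le N(4/\varepsilon)^N(288N^2Db)^N .$$

Dividing by the right hand side of (3.6), we find that the critical set has measure at most $N!\,(9216N^2D)^N\,b/\varepsilon^{m+2}$. □

### 3.3. Proof of Theorem 3.1

The proof has three parts. First, we associate with each component $x_i$ a monotone mapping on $R^{m+1}$. Second, we show that a large error in $x_i$ makes the $i$-th row of $(p,P)$ critical. Third, we apply Theorem 3.5. The dimension $n$ therefore enters only polynomially.

Since $R(\beta)<3$, we may assume $\beta\le1$ and $\varepsilon>\kappa\beta^{1/d}$. We use the following consequence of Kakutani's theorem.

**(K)** If $\Theta$ is continuous on the square of a nonempty compact convex set and convex in its second argument, then some point $\zeta$ minimizes $\Theta(\zeta,\cdot)$.

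*Part 1.* Fix $i$ and all rows of $(p,P)$ except the $i$-th one, which we denote by $(p_i,P_i)\in R\times R^m$. Let $\Gamma^i$ be the function (2.1) formed with $w=0$ and with this row replaced by zero. For $t\in R$ and $u\in R^m$ put

$$\Gamma^i_{t,u}(\xi,\xi'):=\Gamma^i(\xi,\xi')-t(x_i'-x_i)-u^\top(y'-y).$$

The $i$-th row contributes to (2.1) the term $(p_i+P_i^\top y)(x_i'-x_i)-x_iP_i^\top(y'-y)$. Hence

$$\Gamma_w(\xi,\xi')=\Gamma^i_{t,u}(\xi,\xi')\quad\text{for}\quad t=-p_i-P_i^\top y,\quad u=w+x_iP_i.\tag{3.7}$$

Let $D:=11L^3$ and $U:=[-D,D]^m$. For $(t,\eta)\in R\times R^m$, define $H(t,\eta)$ as the set of all $(x_i,u)$ arising from pairs $(\xi,u)\in Z\times U$ with

$$\Gamma^i_{t,u}(\xi,\xi')\ge0\ \ \text{for all }\xi'\in Z,\qquad(\eta-y)^\top(u'-u)\le0\ \ \text{for all }u'\in U.\tag{3.8}$$

This set is nonempty. Indeed, apply (K) on $Z\times U$ to the function $\Gamma^i_{t,u}(\xi,\xi')-(\eta-y)^\top(u'-u)$, which vanishes on the diagonal. The values of $H$ lie in $[-D,D]^N$, and $H$ does not depend on $(p_i,P_i)$.

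Let $(\xi',u')$ satisfy (3.8) for $(t',\eta')$, and let $(\xi,u)\in Z\times U$ be arbitrary. Skew symmetry of $\Gamma^i$ and the second condition in (3.8) give

$$\begin{aligned}\Gamma^i_{t,u}(\xi,\xi')&\le\Gamma^i_{t,u}(\xi,\xi')+\Gamma^i_{t',u'}(\xi',\xi)\\&=(t-t')(x_i-x_i')+(y-y')^\top(u-u')\\&\le(t-t')(x_i-x_i')+(y-\eta')^\top(u-u').\end{aligned}\tag{3.9}$$

If $(\xi,u)$ satisfies (3.8) for $(t,\eta)$, then the left hand side is nonnegative. Moreover, replacing $y$ by $\eta$ in the last line can only increase it. Thus $H$ is monotone.

Put $(a_0,a):=-(p_i,P_i)$ and $z(y):=(a_0+a^\top y,y)$. For $w\in W$ we have $w+x_iP_i\in U$. So (3.7) and (3.9) show that

$$w\in W,\ \gamma_w(\xi)\le\beta\quad\Longrightarrow\quad(0,w)+x_i(1,-a)\in H^\beta(z(y)).\tag{3.10}$$

*Part 2.* Let $w\in W$, $\gamma_w(\xi)\le\beta$, $\xi^*\in\Sigma(w)$ and $\|\xi-\xi^*\|\ge\varepsilon$. By (2.3), $\|y-y^*\|\le\sqrt\beta\le\varepsilon/2$. Hence, for some $i$,

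$$|x_i-x_i^*|\ge\varepsilon':=\varepsilon/(2\sqrt n).$$

We use the mapping $H$ belonging to this index, and we put $b:=3DN\beta^{(m+2)/d}$. We claim that both points

$$(0,w)+x_i(1,-a)\qquad\text{and}\qquad(0,w)+x_i^*(1,-a)$$

belong to $H^b(z(y^*))$. For the second point this is (3.10).

If $r=0$, then $\gamma_w(x,y^*)\le\beta\le b$ by (2.5), and (3.10) applies to the first point as well.

If $r>0$, we use $\|z(y)-z(y^*)\|\le\sqrt{N\beta}$. By (3.10) and (3.3), the first point belongs to the enlargement at $z(y^*)$ with parameter $\beta+2DN\sqrt\beta\le b$.

Taking the difference of the two points shows that $(a_0,a)$ is $(b,\varepsilon')$-critical.

*Part 3.* Given the other rows, $(a_0,a)$ has a density bounded by $\sigma^{-N}$. Apply Theorem 3.5, integrate over the other rows, and sum over $i$. This gives

$$\operatorname{Prob}\{R(\beta)\ge\varepsilon\}\le n\,\big(10^4N^3D/\sigma\big)^{m+1}\cdot3DN\beta^{(m+2)/d}\,\big(2\sqrt n/\varepsilon\big)^{m+2}.$$

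Since $n,N\le L$ and $D=11L^3$, the right hand side is at most $(\kappa\beta^{1/d}/\varepsilon)^{m+2}$. □

## 4. Convergence of the regularization and an algorithm

### 4.1. Convergence for vanishing α

Let $\Delta(\alpha)$ be the Hausdorff distance between $\mathcal G_\alpha$ and $\mathcal G$. Without perturbation it need not tend to zero, as [7, Example 2] shows. Put $d':=m+1$ if $r=0$, and $d':=2m+4$ if $r>0$.

**Theorem 4.1.** *Let* (A1)–(A4) *hold and let $F$ be convex in $x$. Then*

$$\mathrm E\,\Delta(\alpha)\le5\kappa^2\alpha^{1/d'}\qquad\text{for }0<\alpha\le1 .$$

*With probability one, $\Delta(\alpha)=O(\alpha^s)$ as $\alpha\searrow0$ for every $s<1/d'$.*

**Proof:** By Theorem 2.2, parts 2 and 4, it suffices to estimate $\|\xi-\xi^*\|$ uniformly over $w\in W$, $\xi^*\in\Sigma(w)$ and $\xi$ satisfying (2.4). For such $\xi$,

$$-\Gamma_w(\xi,\xi')\le\alpha L\|x-x'\|\quad\text{for all }\xi'\in Z.\tag{4.1}$$

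Thus $\Delta(\alpha)\le R(2\alpha L)$. For $r>0$, the assertions follow from (3.1) and (3.2).

Let $r=0$. By (2.3) and (4.1), $\|y-y^*\|^2\le2\alpha\|x-x^*\|$. Hence $\|\xi-\xi^*\|\le\alpha+2\|x-x^*\|$. By (2.5) and (4.1),

$$\gamma_w(x,y^*)\le\alpha L\|x-x^*\| .$$

Suppose that $\|x-x^*\|\ge\varepsilon$. By convexity, $\gamma_w\le\alpha L\varepsilon$ at the point of the segment from $\xi^*$ to $(x,y^*)$ which has distance $\varepsilon$ from $\xi^*$. Consequently,

$$\Delta(\alpha)\ge\alpha+2\varepsilon\quad\Longrightarrow\quad R(\alpha L\varepsilon)\ge\varepsilon.\tag{4.2}$$

By Theorem 3.1, the latter event has probability at most

$$\kappa^{m+2}L\alpha/\varepsilon^{m+1}\le\big(\kappa^2\alpha^{1/(m+1)}/\varepsilon\big)^{m+1}.$$

Integration gives the bound on the expectation. Finally, (3.2) and (4.2) give $\Delta(\alpha)=O(\alpha^{s/(1-s)})$ for every $s\in(0,1/(m+2))$. As $s$ approaches $1/(m+2)$, this exponent approaches $1/(m+1)$. □

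### 4.2. The exponents are optimal for a fixed feasible set

**Theorem 4.2.** *For each $m\ge1$ there is a problem satisfying* (A1)–(A3) *with $r=0$, $n=m+1$, $\nabla f$ Lipschitz and $F$ strongly convex and quadratic in $x$, which has the following property. For almost all $(p,P)$ in a nonempty open subset of $[-1,1]^{n\times(m+1)}$ there is $c_0>0$ such that, for all sufficiently small $\alpha,\beta>0$,*

$$\max\{\operatorname{dist}(\xi,\mathcal G)\mid\rho(\xi)\le\beta\}\ge\frac{c_0\,\beta^{1/(m+2)}}{|\log\beta|^3},\qquad\Delta(\alpha)\ge\frac{c_0\,\alpha^{1/(m+1)}}{|\log\alpha|^3}.$$

The proof is in the Appendix. It shows that, for $r=0$, the exponents of the error bound and of Theorem 4.1 cannot be increased, either in expectation or almost surely.

### 4.3. An algorithm for a fixed number of leader's variables

Assume that we can evaluate $F$ and the $g_j$, compute partial subgradients of $\ell$ and subgradients of $c$ within their Lipschitz bounds, and project onto $X$ and $Y$. Convexity of $F$ is not needed. Let $\varepsilon,\eta\in(0,1)$ be given.

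**Algorithm:**

*Step 1.* Set $\beta:=(\varepsilon\eta^{1/(m+2)}/\kappa)^d$. Choose a $\sqrt\beta$-net of $W$ with at most $(21L^3/\sqrt\beta)^m$ points.

*Step 2.* For each point $w$ of the net, compute $\xi^w\in Z$ with $\gamma_w(\xi^w)\le\beta$.

*Step 3.* Return a point $\hat\xi$ with the smallest value of $F$ among the $\xi^w$.

**Theorem 4.3.** *Let* (A1)–(A4) *hold and let $F^*$ be the optimal value of* (1.2). *With probability at least $1-\eta$,*

$$\operatorname{dist}(\hat\xi,\mathcal G)\le\varepsilon,\qquad|F(\hat\xi)-F^*|\le2L\varepsilon .$$

*For fixed $m$, the number of oracle calls is polynomial in $n$, $L$, $1/\sigma$, $1/\varepsilon$ and $1/\eta$.*

**Proof:** By Theorem 3.1, $R(\beta)<\varepsilon$ with probability at least $1-\eta$. Then each $\xi^w$ is within $\varepsilon$ of $\mathcal G$, and so $F(\hat\xi)\ge F^*-L\varepsilon$.

Let $\xi^*\in\Sigma(w^*)$ solve (1.2), and let $w$ be a point of the net with $\|w-w^*\|\le\sqrt\beta$. By Theorem 2.2, part 3, $\gamma_w(\xi^*)\le\beta$. Hence $\|\xi^w-\xi^*\|\le2\varepsilon$, which gives $F(\hat\xi)\le F^*+2L\varepsilon$.

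To carry out Step 2, let $\xi^{k+1}$ be the projection of $\xi^k-\tau s^k$ onto $Z$. Here $s^k$ is a subgradient of $\Gamma_w(\xi^k,\cdot)$ at $\xi^k$, with norm at most $B=O(L^3)$. For $\tau=3/(B\sqrt T)$, the usual telescoping estimate gives

$$-\frac1T\sum_{k=1}^T\Gamma_w(\xi^k,\xi')\le\frac1T\sum_{k=1}^T\langle s^k,\xi^k-\xi'\rangle\le\frac{3B}{\sqrt T}\quad\text{for all }\xi'\in Z.$$

Since $\Gamma_w$ is concave in its first argument, the mean of the iterates satisfies $\gamma_w\le3B/\sqrt T$. Thus $T=O(L^6/\beta^2)$ iterations suffice. □

## 5. Remarks about upper level constraints $G(x,y)\le0$ and about the assumptions

1. Let $G$ be a Lipschitz function on $Z$, and consider
$$\min\{F(\xi)\mid\xi\in\mathcal G,\ G(\xi)\le0\}.\tag{5.1}$$
Under (A1)–(A4), this is almost surely the same as minimizing $F(\xi(w))$ over $w\in W$ subject to $G(\xi(w))\le0$. The latter is an ordinary problem with continuous data in $m$ variables.

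2. The regularization of [7] also becomes valid for (5.1) if the constraint is slightly relaxed. Let $F$ be convex in $x$, fix $0<s<1/d'$, and consider
$$\min\{F(\xi)\mid\xi\in\mathcal G_\alpha,\ G(\xi)\le\alpha^s\}.\tag{5.2}$$
With probability one, $\Delta(\alpha)=o(\alpha^s)$. If (5.1) is solvable, the point of $\mathcal G_\alpha$ nearest to one of its solutions is therefore feasible for (5.2) for all small $\alpha$. Accumulation points of feasible points of (5.2) are feasible for (5.1). Hence the optimal values converge, and every accumulation point of solutions of (5.2) solves (5.1). The failure in [7, Example 2] is thus confined to a null set of perturbations.

3. The probabilistic results concern the perturbed problem. Its optimal value need not be close to that of the problem with $p=0$ and $P=0$. Also, convergence of $\mathcal G_\alpha$ says nothing about the limits of stationary points of the regularized problems, and we make no claim about them.

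4. Two questions remain open. Constraints $A(y)x\le b(y)$ with a variable matrix do not in general satisfy (A2), and we do not know whether the error bound extends to them. For $r>0$, our exponents are within a factor of three of the limits set by Theorem 4.2, but we do not know the optimal ones.

## Appendix

**Proof of Theorem 2.2:** The function $\gamma_w$ is a maximum of convex functions. It is continuous by compactness, and it is nonnegative because $\Gamma_w(\xi,\xi)=0$. By (K), it has a zero.

Let $\xi^*\in\Sigma(w)$. Then $\Gamma_w(\xi^*,\cdot)$ attains its minimal value zero at $\xi^*$. By (A2), it stays convex after subtraction of $\frac L2\|y\|^2$. Hence $\Gamma_w(\xi^*,\xi)\ge\frac L2\|y-y^*\|^2$, and part 1 follows by skew symmetry.

For $\xi\in\Sigma(w')$, the same inequality gives

$$\Gamma_w(\xi,\xi')\ge\tfrac L2\|y'-y\|^2-\|w-w'\|\,\|y'-y\|\ge-\|w-w'\|^2/(2L).$$

This is part 3.

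Denote the left hand side of (2.4) by $\Gamma_w^\alpha(\xi,\xi')$; for part 2 take $\alpha=0$. Fix $\xi$ and put

$$\vartheta(y'):=\min_{x'\in X}\Gamma_0^\alpha(\xi,(x',y')).$$

This function is convex on $Y$ and Lipschitz with constant $4L+8L^3\le10L^3$. It has a convex extension to $R^m$ with the same constant, and therefore a subgradient $w\in W$ at $y$. For this $w$,

$$\min_{\xi'\in Z}\Gamma_w^\alpha(\xi,\xi')=\min_{y'\in Y}\{\vartheta(y')-w^\top(y'-y)\}=\vartheta(y).$$

For any other $w$, the minimum is at most $\vartheta(y)$.

Now $-\vartheta(y)$ is the optimality gap of $x$ in the minimization of $(\tilde f+\alpha F+4L^2g^+)(\cdot,y)$ over $X$. It equals $\rho(\xi)$ if $\alpha=0$, and it vanishes exactly if $\xi\in\mathcal G_\alpha$. This proves part 2 and the equivalence in part 4. Solvability of (2.4) follows from (K). □

**Proof of Lemma 3.3:** For $h\in[-D,D]^N$ put $S(h):=\{z\mid h\in H^b(z)\}$, and let $\Lambda:=(24Nb)^N$.

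Fix $z$ with $\delta_b(z)>0$, and let the vectors $v^j=h_+^j-h_-^j$, with $h_\pm^j\in H^b(z)$, attain $\delta_b(z)$. The set $H^b(z)$ contains all points

$$h=\frac1N\sum_{j=1}^N(h_-^j+\tau_jv^j),\qquad\tau\in[0,1]^N .$$

Those with $\tau\in[\frac13,\frac23]^N$ fill a set of volume $\delta_b(z)/(3N)^N$. For each of them, $h\pm v^j/(3N)\in H^b(z)$ for all $j$.

If $z'\in S(h)$, then (3.5) gives $|\langle z-z',v^j\rangle|\le12Nb$ for all $j$. Hence $\delta_b(z)\operatorname{vol}S(h)\le\Lambda$ for these points $h$. It follows that

$$\delta_b(z)^2\le(3N)^N\int_{[-D,D]^N}\delta_b(z)\,\mathbf 1\big[z\in S(h),\ \delta_b(z)\operatorname{vol}S(h)\le\Lambda\big]\,dh .$$

For fixed $h$, the integral of the integrand with respect to $z$ is at most $\Lambda$. Tonelli's theorem gives the bound $(3N)^N\Lambda(2D)^N=(144N^2Db)^N$. □

**Proof of Lemma 3.4:** Translating the graph of $H$, we may assume $z=0$ and $0\in H(0)$. Then $\langle z',h'\rangle\ge0$ on the graph. The set $K:=H^b(0)$ is the polar of

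$$S:=\Big\{\frac{z'}{b+\langle z',h'\rangle}\ \Big|\ z'\in R^N,\ h'\in H(z')\Big\},$$

and $0\in S$.

Since $0\in K$, we have $|\langle e,h\rangle|\le b$ on $K$. By the bipolar theorem, $\pm e/b\in\operatorname{cl}\operatorname{conv}S$. Since $K$ is bounded, the origin is an interior point of this set. Therefore $\pm e/(2b)\in\operatorname{conv}S$.

For each of the two signs, we obtain finitely many points $(z^k,h^k)$ of the graph and weights $\lambda_k\ge0$ with

$$\sum\lambda_kz^k=\pm e/2,\qquad\sum\lambda_k\big(b+\langle z^k,h^k\rangle\big)=b .$$

In particular, $\sum\lambda_k\le1$ and $\sum\lambda_k\langle z^k,h^k\rangle\le b$. Adding the point $(0,0)$, we may assume $\sum\lambda_k=1$ while keeping the last inequality. Let $h_\pm:=\sum\lambda_kh^k$. Averaging the monotonicity inequalities gives

$$b\mp\langle e/2,h'\rangle-\langle z',h_\pm\rangle+\langle z',h'\rangle\ge0\quad\text{whenever }h'\in H(z').\tag{A.1}$$

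Average both versions of (A.1) over the points $(z',h')$ of the combination belonging to $-e/2$. The lower sign gives $\langle e/2,h_-\rangle\ge-b$. The upper sign gives

$$\langle e/2,h_+\rangle\ge\langle e/2,h_-\rangle-2b\ge-3b .$$

Now take $z'=e/4$ and $h'\in H(e/4)$ in (A.1) with the upper sign. This yields $\langle e/4,h'\rangle\le5b/2$. By (3.4), for every $h\in K$,

$$\tfrac12(h+h')\in H^{\bar b}(e/8),\qquad\bar b=\tfrac b2+\tfrac14\langle e/4,h'-h\rangle\le\tfrac b2+\tfrac{11b}{16}\le2b .$$

Taking differences proves the lemma. □

**Proof of Theorem 4.2:** Let $X$ and $Y$ be the unit balls, $n=m+1$ and $T:=n+2$. Define

$$\chi(t):=\nu\Big(\frac{t^2}2+\sum_{j\ge1}\frac{2^{-j}}{j^2}\sum_{l\in\mathbb Z,\ |l|\le T2^j}|t-l2^{-j}|\Big).$$

Choose $\nu>0$ so small that all subgradients of $\chi$ on $[-T,T]$ have modulus less than $1/\sqrt n$. Since $\chi$ is strongly convex, its conjugate $\psi$ has a Lipschitz derivative. Take

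$$f(x):=\sum_{i=1}^n\psi(x_i),\qquad F(x):=2x_n+\tfrac12\|x\|^2,\qquad q(y):=-(p+Py).$$

Then $|q_i(y)|\le n$, and $\Psi(y)=\prod_i\partial\chi(q_i(y))\subset\operatorname{int}X$. At each point of $2^{-j}\mathbb Z\cap[-T,T]$, the interval $\partial\chi$ has length at least $2\varepsilon_j$, where $\varepsilon_j:=\nu j^{-2}2^{-j}$.

A bar will denote the first $m$ components or rows. If $\bar P$ is regular, then $q(R^m)$ is a hyperplane $q_n=a_0+a^\top\bar q$. For fixed $(\bar p,\bar P)$, the pair $(a_0,a)$ is an invertible linear function of the last row of $(p,P)$. We work in the open set where $\bar P$ is regular, $\|a\|<1$ and all entries lie in $(-1,1)$. Fix $(\bar p,\bar P)$ and a closed ball $Q$ in the interior of $\bar q(Y)$.

*Lattice points near the hyperplane.* Let $k_j$ be the number of vectors $l\in\mathbb Z^m$ with $2^{-j}l\in Q$. It is of order $2^{jm}$. For $(a_0,a)$ uniform in a unit cube, the fractional parts of the numbers $2^ja_0+a^\top l$ are uniform and pairwise independent. By Chebyshev's inequality, for large $j$ none of them lies in $(0,j^2/k_j)$ with probability at most $j^{-2}$.

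By the Borel–Cantelli lemma, for almost all $(a_0,a)$ and all large $j$ there is therefore a point $\omega\in2^{-j}\mathbb Z^n$ with $\bar\omega\in Q$ and

$$0<t_j:=a_0+a^\top\bar\omega-\omega_n=O(j^22^{-j(m+1)}),\qquad t_j<2^{-j}.$$

Note that $|\omega_n|\le n+1$. Define $x^j$ by $x_i^j:=\max\partial\chi(\omega_i)-\varepsilon_j$.

*Points far from $\mathcal G$.* We claim that

$$\bar x=\bar x^j,\quad x_n\le x_n^j\qquad\Longrightarrow\qquad\operatorname{dist}((x,y),\mathcal G)\ge\varepsilon_j\ \text{ for all }y.\tag{A.2}$$

Indeed, let $(x^*,y^*)\in\mathcal G$ with $\|\bar x^*-\bar x^j\|\le\varepsilon_j$. Then $q_i(y^*)=\psi'(x_i^*)=\omega_i$ for $i\le m$. Hence $q_n(y^*)=\omega_n+t_j>\omega_n$, which gives $x_n^*\ge x_n^j+\varepsilon_j$.

*The error bound.* Choose $y^j\in Y$ with $\bar q(y^j)=\bar\omega$. The interval $(\omega_n,\omega_n+t_j)$ contains no point of $2^{-j}\mathbb Z$, and at most $2^kt_j$ points of $2^{-k}\mathbb Z$ for $k>j$. So $\chi'$ increases by at most $5\nu t_j$ on it. Consequently,

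$$\rho(x^j,y^j)=\chi(\omega_n+t_j)-\chi(\omega_n)-t_jx_n^j\le t_j(\varepsilon_j+5\nu t_j)=O(j^22^{-j(m+2)}).$$

For small $\beta$, take the least $j$ for which the last bound is at most $\beta$. Then (A.2) gives the first assertion.

*The regularization.* Let $2t_j\le\alpha\le1/4$. For $\bar x=\bar x^j$, the vector $\nabla f(x)+\alpha\nabla F(x)$ lies on the hyperplane $q(R^m)$ if and only if

$$\psi'(x_n)+\alpha\,(2+x_n-a^\top\bar x)=\omega_n+t_j .$$

For $x\in X$, the factor in parentheses lies in $[\frac12,\frac72]$. The left hand side is therefore at least $\omega_n+t_j$ at $x_n=x_n^j$, and at most $\omega_n$ at any $x_n\in\partial\chi(\omega_n-1)$. So the equation has a solution with $x_n\le x_n^j$ and $x\in X$.

The first $m$ components of $\nabla f(x)+\alpha\nabla F(x)$ are within $\alpha$ of $Q$. For small $\alpha$, this vector thus equals $q(y)$ for some $y\in Y$, that is, $x\in\Psi^\alpha(y)$. By (A.2), $\Delta(\alpha)\ge\varepsilon_j$. Taking the least $j$ for which the bound on $2t_j$ is at most $\alpha$ proves the second assertion. □

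## Note

For background on the ill-posedness of two-level problems, see also [1], on almost feasible points with a nonconvex follower, and [2], on the geometry of reduced objective functions. A bundle method for nonunique lower level solutions is given in [11].

## References

1. Y. Beck, D. Bienstock, M. Schmidt, and J. Thürauf, "On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level," arXiv:2202.01033, 2022.
2. J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter, "Geometric and computational hardness of bilevel programming," arXiv:2407.12372, 2024.
3. R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," SIAM J. Comput., vol. 35, pp. 855–881, 2006.
4. R.S. Burachik, A.N. Iusem, and B.F. Svaiter, "Enlargement of monotone operators with applications to variational inequalities," Set-Valued Anal., vol. 5, pp. 159–180, 1997.
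5. R.S. Burachik, C.A. Sagastizábal, and B.F. Svaiter, "ε-Enlargements of maximal monotone operators: Theory and applications," in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer: Dordrecht, pp. 25–43, 1999.
6. L. Chen, J. Xu, and J. Zhang, "On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis," in Proc. Conference on Learning Theory, 2024.
7. S. Dempe and H. Schmidt, "On an algorithm solving two-level programming problems with nonunique lower level solutions," Comput. Optim. Appl., vol. 6, pp. 227–249, 1996.
8. A.L. Dontchev and R.T. Rockafellar, "Ample parameterization of variational inclusions," SIAM J. Optim., vol. 12, pp. 170–187, 2001.
9. G. Ewald, D.G. Larman, and C.A. Rogers, "The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space," Mathematika, vol. 17, pp. 1–20, 1970.
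10. J.H.G. Fu, D. Pokorný, and J. Rataj, "Kinematic formulas for sets defined by differences of convex functions," Adv. Math., vol. 311, pp. 796–832, 2017.
11. S. Dempe, "A bundle algorithm applied to bilevel programming problems with non-unique lower level solutions," Comput. Optim. Appl., vol. 15, pp. 145–166, 2000.
12. A.J. Hoffman, "On approximate solutions of systems of linear inequalities," J. Res. Nat. Bur. Standards, vol. 49, pp. 263–265, 1952.
13. A.D. Ioffe, "Critical values of set-valued maps with stratifiable graphs. Extensions of Sard and Smale–Sard theorems," Proc. Amer. Math. Soc., vol. 136, pp. 3111–3119, 2008.
14. X. Jiang, C. He, M. Hong, and S. Zhang, "On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem," arXiv:2605.14409, 2026.
15. R. Ke, W. Yao, J.J. Ye, and J. Zhang, "Generic property of the partial calmness condition for bilevel programming problems," SIAM J. Optim., vol. 32, pp. 604–634, 2022.
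16. G.J. Minty, "Monotone (nonlinear) operators in Hilbert space," Duke Math. J., vol. 29, pp. 341–346, 1962.
17. H. Nikaidô and K. Isoda, "Note on non-cooperative convex games," Pacific J. Math., vol. 5, pp. 807–815, 1955.
18. D. Pavlica and L. Zajíček, "On the directions of segments and r-dimensional balls on a convex surface," J. Convex Anal., vol. 14, pp. 149–167, 2007.
19. M. Solla and J.O. Royset, "Optimistic bilevel optimization with composite lower-level problem," arXiv:2602.05417, 2026.
20. D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," J. ACM, vol. 51, pp. 385–463, 2004.
21. N. Sugishita and M. Carvalho, "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable," arXiv:2510.21126.
22. Z. Yang, R. Jiang, and M.-C. Yue, "Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions," arXiv:2612.13051, 2026.
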